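# Minkowski's Question Mark Function Is a Universal Mapping for Kolmogorov's Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We show that Minkowski's function $?(x)$ serves as the inner function of Kolmogorov superpositions in every dimension, provided that enough terms are allowed. For almost every sequence of weights, every $n\ge2$, and every sufficiently large prime $m$, each continuous function on the $n$-cube is exactly a sum of $m$ continuous functions of the weighted sums $\sum_p\lambda_p\,?(x_p+q/m)$. With random weights and translations, the number of terms required is $(\kappa+o(1))^n$, where $\kappa=\exp(\pi^2/(6\log2))=10.73\ldots$, and no translations fixed before the weights are drawn improve this rate. Kolmogorov's number $2n+1$ is recovered, for almost all parameters, by composing $(1+o(1))\log n/\log\log n$ translates of $?(x)$. The same holds with $O(\log n)$ translates of any increasing homeomorphism $\psi$ that satisfies $\psi(x+1)=\psi(x)+1$ and is singular at an exponential rate.*

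**Keywords**—Superpositions, Kolmogorov, Minkowski's question mark function, Feedforward neural networks, Random weights, Continued fractions.

Throughout, $\mathcal R$ is the real line, $\mathcal E=[0,1]$, and logarithms are natural. We write $|\cdot|$ for the Lebesgue measure of a set and for the maximum norm of a vector. "Almost every" refers to parameters drawn independently and uniformly from $\mathcal E$.

Kolmogorov (1957) found continuous functions $\psi_{pq}$ such that every continuous $f:\mathcal E^n\to\mathcal R$ equals $\sum_{q=0}^{2n}\Phi_q[\sum_p\psi_{pq}(x_p)]$ with continuous $\Phi_q$. Sprecher (1965) obtained all the $\psi_{pq}$ from one function. Sprecher (1993) then built, from a given sequence of integrally independent weights, a function $\psi$ that serves for every $n$:

$$f(x_1,\ldots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi(x_p+qa_n)\Big].\tag{1}$$

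This supplies the network of Hecht-Nielsen (1987) with a universal processing element.

Girosi and Poggio (1989) objected that the functions in such networks are neither smooth nor of a parametrized form. For fixed inner functions, the lack of smoothness is unavoidable (Vitushkin & Henkin, 1967). As to their form, all continuous inner functions known to us were made for the purpose. They come from a construction through successive scales (Fridman, 1967; Sprecher, 1996; Braun & Griebel, 2009; Actor & Knepley, 2017) or from Baire's theorem (Kahane, 1975; see Dzhenzher, 2026, for a version with randomly translated sums). Simpler functions have been used at the cost of continuity (Schmidt-Hieber, 2021) or of exactness (Song et al., 2025).

We prove that a function introduced by Minkowski (1904) is already universal. In terms of the continued fraction $x=[d_0;d_1,d_2,\ldots]$ it is

$$?(x)=d_0+2\sum_{i\ge1}(-1)^{i+1}2^{-(d_1+\cdots+d_i)}.$$

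THEOREM 1. *There are integers $m_0(n)$ for which almost every sequence $\{\lambda_p\}$ has the following property. If $n\ge2$, $m\ge m_0(n)$ is prime, and $f:\mathcal E^n\to\mathcal R$ is continuous, then*

$$f(x_1,\ldots,x_n)=\sum_{q=0}^{m-1}\Phi_q\Big[\sum_{p=1}^n\lambda_p\,?\Big(x_p+\frac qm\Big)\Big]\tag{2}$$

*with continuous $\Phi_q$. The sequence $\lambda_p=\zeta^p$ has the same property for almost every $\zeta\in\mathcal E$, and for some computable $\zeta$.*

The proof gives no upper bound for $m_0(n)$. When the translations are free, we can determine the exponential growth rate of the number of terms. Put

$$\chi=\frac{\pi^2}{6\log2},\qquad\kappa=e^\chi=10.731\ldots,$$

so that $\kappa$ is the square of Lévy's constant, and consider the formula

$$f(x_1,\ldots,x_n)=\sum_{q=0}^{m-1}\Phi_q\Big[\sum_{p=1}^n\lambda_p\,?(x_p+a_{pq})\Big],\qquad\Phi_q\text{ continuous}.\tag{3}$$

THEOREM 2. *Let $0<\varepsilon<1$, and let $n$ be sufficiently large.*

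*(a) If $m\ge(\kappa+\varepsilon)^n$, then for almost all $\lambda_p$ and $a_{pq}$, every continuous $f:\mathcal E^n\to\mathcal R$ has the form (3).*

*(b) If $m\le(\kappa-\varepsilon)^n$ and the $a_{pq}$ are any fixed real numbers, then for almost all $\lambda_p$, some continuous $f$ does not have the form (3).*

Part (b) says nothing about a null set of specially chosen weights.

With fixed inner functions the least possible number of terms is $2n+1$ (Sternfeld, 1985). It can be regained by adding a few layers. Call $\psi:\mathcal R\to\mathcal R$ **admissible** if it is continuous and strictly increasing and $\psi(x+1)=\psi(x)+1$. Put

$$Z_N(\beta)=\sum_{j=0}^{2^N-1}\Big[\psi^{-1}\Big(\frac{j+1}{2^N}\Big)-\psi^{-1}\Big(\frac j{2^N}\Big)\Big]^\beta .$$

Always $Z_N(1/2)\le2^{N/2}$. We call $\psi$ **strongly singular** if $Z_N(1/2)=O(2^{\theta N/2})$ for some $0<\theta<1$. Given a sequence $\{b_i\}$, define

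$$\psi_0(x)=x,\qquad\psi_i(x)=\psi(\psi_{i-1}(x))+b_i .$$

THEOREM 3. *Let $\psi$ be admissible and strongly singular. There are integers $L=L(n)=O(\log n)$ such that, for almost all $\{\lambda_p\}$, $\{b_i\}$ and $a$, every continuous $f:\mathcal E^n\to\mathcal R$ with $n\ge2$ has the form*

$$f(x_1,\ldots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi_L(x_p+qa)\Big]\tag{4}$$

*with continuous $\Phi_q$. The function $?(x)$ is strongly singular, and for it one can take $L=(1+o(1))\log n/\log\log n$. If $\psi^{-1}$ is Hölder continuous on $\mathcal E$, the order $\log n$ cannot be lowered.*

For an example of the last kind, let $\psi^{-1}$ be the distribution function of a number whose binary digits are independent tosses of a coin with bias $\vartheta\in(0,1)$, $\vartheta\ne1/2$ (Salem, 1943). Then $Z_N(1/2)=(\sqrt\vartheta+\sqrt{1-\vartheta})^N$.

In network terms, the inner layers may consist of copies of one prescribed element with randomly drawn weights and biases. With probability one, the network then implements every continuous function exactly. Only the output elements $\Phi_q$ depend on $f$, and we claim no regularity for them beyond continuity.

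Kolmogorov's method designs the inner functions so that certain systems of cubes have disjoint images. Here $\psi$ is given, and we use the intervals on which it happens to be nearly constant. If they are few, almost all weights separate their Cartesian products. The main task is to show that *every* point is moved into these intervals by most of the translations. For $?(x)$ this is a question of Diophantine approximation.

## SUPERPOSITIONS WITH A PRESCRIBED FUNCTION $\psi$

Let $\psi$ be admissible, $\lambda\in\mathcal E^n$, and $\xi(x)=\sum_p\lambda_p\psi(x_p)$. Call vectors $a_0,\ldots,a_{m-1}\in\mathcal R^n$ **basic** if every continuous function on $\mathcal E^n$ equals $\sum_q\Phi_q[\xi(x+a_q)]$ with continuous $\Phi_q$. Integer translations change $\xi$ by a constant, so we may take $a_q\in\mathcal E^n$. In this section, implied constants may depend on everything except $N$.

The **cells** of level $N\ge0$ are the intervals $\psi^{-1}[j2^{-N},(j+1)2^{-N})$ with integer $j$. The one containing $x$ is $I_N(x)$. Given $s>0$, a cell is **long** if its length is at least $2^{-sN}$, and **short** otherwise.

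A **box** of level $N\ge1$ is a product $Q$ of $n$ long cells of that level, each meeting $[0,2]$. Let $y(Q)$ be the vector of values of $\psi$ at their left endpoints. We call $Q$ **ambiguous** if some box $Q'$ of the same level satisfies

$$|y(Q)-y(Q')|\ge1/N,\qquad|\lambda\cdot(y(Q)-y(Q'))|\le(n+1)2^{-N}.\tag{5}$$

Let $\Omega_N$ be the union of the unambiguous boxes. The first lemma is Kolmogorov's iteration in this setting.

LEMMA 1. *Let $\ell<m/2$ be an integer. Suppose that for all large $N$, each $x\in\mathcal E^n$ satisfies $x+a_q\in\Omega_N$ for all but at most $\ell$ values of $q$. Then $a_0,\ldots,a_{m-1}$ are basic.*

*Proof.* Let $\|f\|_\infty\le1$, and choose $\varepsilon>0$ with $\theta=\varepsilon+\ell/(m-\ell)<1$.

On a box $Q$ we have $0\le\xi-\lambda\cdot y(Q)\le n2^{-N}$. So if $z,z'\in\Omega_N$ and $|\xi(z)-\xi(z')|\le2^{-N}$, their boxes satisfy the second inequality of (5) and must violate the first. Hence $|\psi(z_p)-\psi(z_p')|\le1/N+2^{-N}$ for all $p$. Since $\psi^{-1}$ and $f$ are uniformly continuous, we can fix $N$ so that $|f(x)-f(x')|\le\varepsilon$ whenever

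$$x+a_q,\ x'+a_q\in\Omega_N\quad\text{and}\quad|\xi(x+a_q)-\xi(x'+a_q)|\le2^{-N}.$$

Take a locally finite continuous partition of unity $\{\varphi_j\}$ on $\mathcal R$ with supports of length $2^{-N}$. If some $x\in\mathcal E^n$ has $x+a_q\in\Omega_N$ and $\varphi_j[\xi(x+a_q)]>0$, choose one and put $c_{qj}=f(x)$. Otherwise put $c_{qj}=0$. Then $h_q=\sum_jc_{qj}\varphi_j$ is bounded by 1, and $h_q[\xi(x+a_q)]$ is within $\varepsilon$ of $f(x)$ whenever $x+a_q\in\Omega_N$. Separating $m-\ell$ such indices from the other $\ell$ gives

$$\Big|f(x)-\frac1{m-\ell}\sum_qh_q[\xi(x+a_q)]\Big|\le\theta .$$

Repeat with the remainder. The successive outer functions are bounded by a geometric series, and their sums are the $\Phi_q$. ∎

The next argument is familiar from the theory of generic projections (Sauer, Yorke, & Casdagli, 1991; Barański, Gutman, & Śpiewak, 2026).

LEMMA 2. *Suppose that $O(2^{\sigma N})$ long cells meet $[0,2]$, as is always true with $\sigma=s$.*

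*(a) For almost every $\lambda$, the ambiguous boxes have total volume $O(N^32^{(n\sigma-1)N})$.*

*(b) If $2n\sigma<1$, then for almost every $\lambda$ no box of large level is ambiguous.*

*(c) If $2n^2\sigma<1$, the conclusion of (b) holds for $\lambda_p=\zeta^p$ with almost every $\zeta$.*

*Proof.* There are $O(2^{n\sigma N})$ boxes, and their total volume is bounded. A given pair satisfies (5) with probability $O(N2^{-N})$, as we see by integrating first over a weight $\lambda_p$ whose coefficient has modulus at least $1/N$. Thus the expected ambiguous volume is $O(N2^{(n\sigma-1)N})$, and some box is ambiguous with probability $O(N2^{(2n\sigma-1)N})$. Markov's inequality and the Borel–Cantelli lemma give (a) and (b).

For (c), suppose that a pair satisfies (5) on a set of $\zeta$ of measure $\omega>0$. This set contains $n+1$ points at mutual distances at least $\omega/(n+1)$. Lagrange interpolation at these points bounds the coefficients of the polynomial in (5), and gives $1/N\le C_n2^{-N}\omega^{-n}$. Hence some box is ambiguous with probability

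$$O\big(N^{1/n}2^{(2n\sigma-1/n)N}\big),\tag{6}$$

which is summable. ∎

LEMMA 3. *Let $0<\beta<1$, $Z_N(\beta)=O(2^{\tau N})$, and $\sigma=\tau+\beta s<s$.*

*(a) If $ns<1$ and $m>2/\min(s-\sigma,\,1-ns)$, then $a_0,\ldots,a_{m-1}$ are basic for almost all $\lambda$ and $a_q$.*

*(b) If $2\sigma<s$ and $2n\sigma<1$, then the vectors $(qa,\ldots,qa)$, $0\le q\le2n$, are basic for almost all $\lambda$ and $a$.*

*Proof.* One period contains at most $Z_N(\beta)2^{\beta sN}=O(2^{\sigma N})$ long cells. Its short cells have total length at most $Z_N(\beta)2^{-(1-\beta)sN}=O(2^{(\sigma-s)N})$. Their union has $O(2^{\sigma N})$ components, because these are separated by long cells. So the union $S$ of all short cells is covered, modulo 1, by $O(2^{\sigma N})$ intervals of length $2^{-sN}$.

(a) Choose $\gamma$ with $2/m<\gamma<\min(s-\sigma,1-ns)$, and put $\ell=\lfloor1/\gamma\rfloor<m/2$. Fix $\lambda$ as in Lemma 2(a), and let $U$ be the $2^{-sN}$-neighborhood of $[0,2]^n\setminus\Omega_N$. Passing to this neighborhood multiplies the volume of a box by at most $3^n$. Hence $|U|=O(2^{-\gamma N})$.

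Take a $2^{-sN}$-net of $O(2^{nsN})$ points in $\mathcal E^n$. The probability that some net point $w$ has $w+a_q\in U$ for $\ell+1$ values of $q$ is $O(2^{(ns-(\ell+1)\gamma)N})$. This is summable, so almost surely Lemma 1 applies.

(b) Modulo 1, the set $S-S$ has measure $O(2^{(2\sigma-s)N})$. For almost every $a$ and all large $N$, it therefore contains none of $a,2a,\ldots,2na$. Each coordinate $x_p$ then has $x_p+qa\in S$ for at most one $q$. Apply Lemma 2(b) and Lemma 1 with $\ell=n$. ∎

The hypothesis of Lemma 1 is a Borel condition on all the parameters used below. By Fubini's theorem, the order in which they are drawn does not matter.

## THE CELLS OF THE FUNCTION $?(x)$

The function $?(x)$ is admissible, and its cells are the Stern–Brocot intervals (Salem, 1943; Kesseböhmer & Stratmann, 2008). Those of level 0 are the intervals $[j,j+1)$, and a cell $[u/v,u'/v')$ splits at $(u+u')/(v+v')$ into two cells of the next level. The cells of all levels are exactly the intervals $[u/v,u'/v')$ with $v,v'\ge1$ and $u'v-uv'=1$.

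The following estimate is known in the thermodynamics of Farey fractions (Prellberg & Slawny, 1992; Bandtlow et al., 2010). We give a short proof of the form that we need.

LEMMA 4. *Let $c>\chi$. For each sufficiently small $\varepsilon>0$,*

$$Z_N(1-\varepsilon)=O(2^{\tau N}),\qquad\tau=\frac{c\varepsilon}{\log(1/\varepsilon)}.$$

*Proof.* Let $x=[0;d_1,d_2,\ldots]$ be uniform in $\mathcal E$. Put $S_j=d_1+\cdots+d_j$ and $z_j=[0;d_{j+1},d_{j+2},\ldots]$. The interval $J_j(x)$ of numbers sharing the first $j$ partial quotients of $x$ is, up to endpoints, the cell of level $S_j$ containing $x$. Its length is at most $(d_1\cdots d_j)^{-2}$. We use three classical facts (Khinchin, 1964; Iosifescu & Kraaikamp, 2002).

1. Given $d_1,\ldots,d_j$, the density of $z_j$ is $(1+y)/(1+yz)^2$ for some $y\in\mathcal E$. It lies between $1/2$ and 2.
2. As $i\to\infty$, the conditional density of $z_{j+i}$ tends to the Gauss density $1/((1+z)\log2)$, uniformly in $z$ and $y$.
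3. As $k\to\infty$, $-k^{-1}\log|J_k(x)|\to\chi$ in $L^1$.

Choose $\delta>0$ with $(1-\delta)c>\chi+\delta$, and then a large integer $k$. Write $\mathbf E$ for expectation given $d_1,\ldots,d_j$, and set

$$X=\log\frac{|J_j(x)|}{|J_{j+k}(x)|},\qquad S=S_{j+k}-S_j,\qquad t=\tau\log2 .$$

All estimates below are uniform in $j$ and in the conditioning, with $k$ fixed and $\varepsilon\to0$.

By fact 1, $0\le X\le\log(2/|J_k(z_j)|)$. Fact 3 then gives $\mathbf EX\le k(\chi+\delta)$. Also $\mathbf Ee^{X/3}\le4(\sum_dd^{-4/3})^k$. Therefore

$$\mathbf Ee^{\varepsilon X}\le1+\varepsilon k(\chi+\delta)+O(\varepsilon^2).\tag{7}$$

Put $U_i=1-e^{-td_{j+i}}$ for $1\le i\le k$. Under the Gauss measure, the mean of $1-e^{-td_1}$ is asymptotic to $t\log(1/t)/\log2$, and so to $c\varepsilon$. Since $k$ is large, fact 2 gives $\sum_i\mathbf EU_i\ge(1-\delta)kc\varepsilon$ for small $\varepsilon$. Fact 1 gives $\mathbf EU_iU_{i'}=O(\varepsilon^2)$ for $i<i'$. Now

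$$e^{\varepsilon X-tS}\le e^{\varepsilon X}-(1-e^{-tS})\le e^{\varepsilon X}-\sum_iU_i+\sum_{i<i'}U_iU_{i'} .$$

For each small $\varepsilon$ there is consequently a $\theta<1$ with $\mathbf Ee^{\varepsilon X-tS}\le\theta$.

If $S_{ik}\le N<S_{(i+1)k}$, then $|I_N(x)|\ge|J_{(i+1)k}(x)|$. Hence

$$Z_N(1-\varepsilon)=\int_0^1|I_N(x)|^{-\varepsilon}dx\le e^{tN}\sum_{i\ge0}\int_0^1e^{-tS_{ik}}|J_{(i+1)k}(x)|^{-\varepsilon}dx .$$

By (7) and successive conditioning, the $i$th integral is $O(\theta^i)$. ∎

For real $z$ and $t\ge0$, let $D_t(z)$ be the number of levels $N\ge0$ with $|I_N(z)|\ge e^{-t}$. Since the cells are nested,

$$|I_N(z)|\ge e^{-t}\quad\text{if and only if}\quad D_t(z)>N.\tag{8}$$

From now on $r=u/v$ denotes a reduced fraction with $v\ge1$.

LEMMA 5. *Put $w_r=v^{-2}\min(e^t,|z-r|^{-1})$. Then*

$$\frac12\sum_{w_r\ge4}w_r\le D_t(z)\le1+\sum_{w_r\ge1}w_r .$$

*Proof.* Assign each cell of positive level to the endpoint that has the smaller denominator. On either side of $r$, the cells assigned to $r$ have lengths $1/(vv')$, where $v'$ runs through the integers greater than $v$ in one residue class modulo $v$. Consider the side on which $z$ lies, taking the right side if $z=r$. Such a cell is counted by $D_t(z)$ if $v'<vw_r$, and is not counted if $v'>vw_r$. So the number counted lies between $w_r-2$ and $w_r$, and it is zero if $w_r<1$. ∎

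## PROOF OF THEOREM 1

LEMMA 6. *Let $s,\eta>0$. For each sufficiently large prime $m$ there is an $N_0$ with the following property. If $N\ge N_0$ and $x$ is any real number, then at most $\eta m$ of the points $x+q/m$, $0\le q<m$, lie in short cells of level $N$.*

The proof uses the space of lattices of covolume 1 in $\mathcal R^2$, with its invariant probability measure. For related uses of this space in the study of continued fractions, see Aka and Shapira (2018) and Aka and Gonen Cohen (2026).

Let $Y(\Lambda)$ be the reciprocal of the squared Euclidean length of a shortest nonzero vector of $\Lambda$. The sets $\{Y\le K\}$ are compact, and $\{Y>y\}$ has measure $3/(\pi y)$ for $y\ge1$. The flow $g_t=\mathrm{diag}(e^{t/2},e^{-t/2})$ is ergodic. We also need two theorems, valid for every continuous function $G$ of compact support on this space.

- Let $H_mG(\Lambda)$ be the mean of $G(m^{-1/2}\Lambda')$ over the $m+1$ sublattices $\Lambda'\subset\Lambda$ of prime index $m$. Then $H_mG(\Lambda)\to\int G$ for every $\Lambda$ as $m\to\infty$ (Clozel, Oh, & Ullmo, 2001; Goldstein & Mayer, 2003).
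- Let $\Lambda(y,\alpha)$ be spanned by $(y^{-1/2},0)$ and $(\alpha y^{-1/2},y^{1/2})$. Then $\int_0^1G(\Lambda(y,\alpha))\,d\alpha\to\int G$ as $y\to0$ (Sarnak, 1981).

Since $H_m$ commutes with $SL_2(\mathcal R)$, the functions $H_mG$ are equicontinuous, so the first limit is uniform on compact sets. The second limit is uniform over the rotations of $G$, which form a compact family.

*Proof of Lemma 6.* Let $\Lambda_z$ be the lattice of vectors $(vz-u,v)$ with integers $u,v$. We first show that

$$\int_0^t\big(Y(g_{t'}\Lambda_z)-4\big)_+\,dt'\le4D_t(z).\tag{9}$$

Where the integrand is positive, the shortest vector has $v\ne0$ and corresponds to a reduced fraction $r$. There

$$Y(g_{t'}\Lambda_z)\le v^{-2}\min\big(e^{t'},\,e^{-t'}|z-r|^{-2}\big).$$

The right side is at most $w_r$, so $w_r\ge4$. Its integral over $t'\le t$ is at most $2w_r$. Summing over $r$ and using Lemma 5 gives (9).

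Put $A=32/s$ and $\varepsilon=\eta/16$. Since $Y$ is not integrable, some truncation $F=\min((Y-4)_+,M)$ has mean greater than $A$. Define

$$F_T(\Lambda)=\frac1T\int_0^TF(g_t\Lambda)\,dt,\qquad G=(1-F_T/A)_+ .$$

By the ergodic theorem we can fix $T$ with $\int G<\varepsilon$. The function $G$ is continuous and $0\le G\le1$. It has compact support, because $F_T=M>A$ where $Y\ge(M+4)e^T$.

We claim that there is a $K\ge1$ such that, for all large primes $m$,

$$H_mG(\Lambda)\le3\varepsilon\quad\text{unless}\quad m/K\le Y(\Lambda)\le Km.\tag{10}$$

Choose $K$ so large that three conditions hold. First, $G=0$ where $Y\ge K$. Second, shears of size at most $1/K$, in any direction, change $G$ by at most $\varepsilon$. Third, the averages in Sarnak's theorem are at most $2\varepsilon$ for $y\le1/K$ and all rotations of $G$.

On $\{Y\le K\}$, (10) follows from the first theorem. If $Y=Y(\Lambda)>K$, rotate $\Lambda$ into the form $\Lambda(Y,\alpha)$. One of its rescaled sublattices has a vector of squared length $1/(mY)$, so $G$ vanishes on it. The others are

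$$\Lambda\big(Y/m,\ (\alpha+j)/m\big),\qquad0\le j<m .$$

If $Y>Km$, then $G$ vanishes on all of these. If $Y<m/K$, observe that changing the second argument by at most $1/m$ is a shear of size at most $1/Y$. The mean of $G$ over these lattices is then within $\varepsilon$ of Sarnak's average at $y=Y/m$. This proves (10).

Next we bound the time that an orbit spends in the range excluded in (10). In that range the shortest vector has squared length between $1/(Km)$ and $K/m$. Along the flow, the squared length of a fixed vector is $c_1e^t+c_2e^{-t}$ with $c_1,c_2\ge0$. One of these two terms must lie in $[1/(2Km),K/m]$, so each vector accounts for time at most $2\log(2K^2)$.

If two nonproportional vectors have squared length at most $K/m$ at times $t_1$ and $t_2$ respectively, their determinant gives $1\le(K/m)^2e^{|t_1-t_2|}$. So, up to sign, at most $1+t/(2\log(m/K))$ primitive vectors are involved during $[0,t]$. For large $m$ and $t$, every orbit therefore spends time at most $\varepsilon t$ in the excluded range.

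The lattices $\Lambda_{x+q/m}$, $0\le q<m$, are distinct sublattices of index $m$ in $\Lambda^*=\{(vx-u/m,v)\}$, which has covolume $1/m$. Hence

$$\frac1m\sum_q\int_0^tG(g_{t'}\Lambda_{x+q/m})\,dt'\le2\int_0^tH_mG(g_{t'}\sqrt m\,\Lambda^*)\,dt'\le8\varepsilon t .$$

For all but $16\varepsilon m=\eta m$ values of $q$, the integral on the left is at most $t/2$. For these $q$, (9) and the inequality $F_T\ge A(1-G)$ give

$$4D_{t+T}(x+q/m)\ge\int_0^tF_T(g_{t'}\Lambda_{x+q/m})\,dt'\ge At/2 .$$

Take $t+T=sN\log2$. Then $D_{t+T}(x+q/m)\ge4N\log2-4T/s>N$ for large $N$, independently of $x$. By (8), the cell $I_N(x+q/m)$ is long. ∎

To prove Theorem 1, take $s=\sigma=1/(3n^2)$ and $\eta=1/(3n)$, and obtain $m_0(n)$ from Lemma 6. By Lemma 2(b) or (c), for almost all weights no box of large level is ambiguous. The exceptional null set depends only on $n$, and we discard the union of these sets.

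Given $x\in\mathcal E^n$ and a large level $N$, there are at most $n\eta m=m/3$ values of $q$ for which some $x_p+q/m$ lies in a short cell. Lemma 1 now gives (2).

A computable $\zeta$ is found by the method used for normal numbers by Becher and Figueira (2002). The $\zeta$ for which some box of level $N$ in dimension $n$ is ambiguous form a finite union of intervals with computable algebraic endpoints. The constant in the bound (6) for its measure is computable from $n$. So we can compute integers $N_n$ and enclose all these sets with $N\ge N_n$ in rational open intervals of total length less than $1/2$, with computable bounds for the tails of this sum.

Let $V$ be the union of these intervals. Then $|V\cap J|$ is computable for dyadic intervals $J$, and bisection produces nested closed intervals $J\subset\mathcal E$ with $|V\cap J|<|J|$. Their common point is computable and lies outside the open set $V$. ∎

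## PROOF OF THEOREM 2

For part (a), choose $\chi<c<c'<c''<\log(\kappa+\varepsilon)$, and put

$$\varepsilon_n=e^{-c''n},\qquad\beta=1-\varepsilon_n,\qquad s=\frac{c'}{c''n}.$$

For large $n$, Lemma 4 allows $\tau=c\varepsilon_n/(c''n)$. Then $s-\sigma=(c'-c)\varepsilon_n/(c''n)$ and $1-ns=1-c'/c''$. Lemma 3(a) applies whenever $m>Cne^{c''n}$, with $C$ independent of $n$. This proves (a).

Part (b) rests on the following obstruction. It combines the dual description of superpositions (see Sternfeld, 1985) with the Fourier method of Kaufman (1968) for projections.

LEMMA 7. *Let $\psi$ be admissible, let $a_q=(a_{1q},\ldots,a_{nq})$ be fixed for $0\le q<m$, and put $\Psi_q(x)=(\psi(x_p+a_{pq}))_{p=1}^n$. Suppose that a Borel probability measure $\mu$ on $\mathcal E^n$ satisfies*

$$\iint\frac{d\mu(x)\,d\mu(x')}{|\Psi_q(x)-\Psi_q(x')|}<\infty\quad\text{for every }q.\tag{11}$$

*Then for almost every $\lambda$ the vectors $a_q$ are not basic.*

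*Proof.* If they are basic, the open mapping theorem gives a constant $C$ such that every $f$ has a representation with $\sum_q\|\Phi_q\|_\infty\le C\|f\|_\infty$. The total variation of any signed measure is then at most $C$ times the largest total variation of its images under the maps $\lambda\cdot\Psi_q$.

By (11), $\mu$ has no atoms. So $L^2(\mu)$ contains an orthonormal sequence $\{h_k\}$ with values $\pm1$. Put

$$E_{kq}(\lambda)=\int_{\mathcal R}\Big|\int e^{it\lambda\cdot\Psi_q(x)}h_k(x)\,d\mu(x)\Big|^2dt .$$

The mean of $E_{kq}$ under the standard Gaussian measure on $\mathcal R^n$ is

$$\sqrt{2\pi}\iint\frac{h_k(x)h_k(x')}{\|\Psi_q(x)-\Psi_q(x')\|_2}\,d\mu(x)\,d\mu(x').$$

This tends to zero as $k\to\infty$, because the kernel is integrable and the functions $h_k(x)h_k(x')$ are bounded and orthonormal. Along a subsequence, $E_{kq}(\lambda)\to0$ for all $q$ and Lebesgue almost every $\lambda$.

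For such $\lambda$, Plancherel's theorem shows that the images of $h_k\mu$ have densities tending to zero in $L^2$. They are supported in a fixed bounded interval, so their total variations tend to zero. But $h_k\mu$ has total variation 1. ∎

To construct $\mu$ for $?(x)$, we need a count of fractions that is uniform over all intervals.

LEMMA 8. *For each $\delta>0$ there is a constant $C_\delta$ such that, for every interval $J$ and $1/|J|\le V_0<V_1$,*

$$\sum_{r\in J,\ V_0\le v^2<V_1}v^{-2}\le|J|\Big[\Big(\frac3{\pi^2}+\delta\Big)\log\frac{V_1}{V_0}+C_\delta\Big].$$

*Proof.* Let $J=[x,x+h]$, and let $P(R)$ be the number of $r\in J$ with $v\sqrt h\le R$. This is the number of primitive vectors of the lattice $\{((u-vx)/\sqrt h,\,v\sqrt h)\}$ in the triangle $0\le y_1\le y_2\le R$. The lattice has covolume 1. If its shortest vector has length $\omega$, it has a fundamental parallelogram of diameter $O(1/\omega)$.

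For $R\ge1/(2\omega)$, the triangle thus contains $R^2/(2d^2)+O(R/\omega)$ lattice vectors divisible by a given integer $d$. Inclusion and exclusion over a sufficiently large finite set of primes gives

$$P(R)\le(3/\pi^2+\delta)R^2+O_\delta(R/\omega).$$

For $R<1/(2\omega)$, every lattice vector in the triangle is shorter than $1/\omega$. It is therefore proportional to the shortest vector, and $P(R)\le1$.

With $R_i=\sqrt{hV_i}\ge1$, partial summation bounds our sum by

$$h\Big[P(R_1)R_1^{-2}+2\int_{R_0}^{R_1}P(R)R^{-3}dR\Big].$$

The main term of $P$ gives the stated logarithm. Everything else in the bracket is $O_\delta(1)$, because $\int_{1/(2\omega)}^\infty\omega^{-1}R^{-2}dR=2$. ∎

The next construction starts like those of simultaneously badly approximable numbers (see Schmidt, 1966). The additional step is to control $D_t$, with the exact constant, for all the translates at once.

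LEMMA 9. *Let $0<c<\chi$, and let $m$ be sufficiently large. For any real numbers $\alpha_0,\ldots,\alpha_{m-1}$ there are a Borel probability measure $\mu$ on $\mathcal E$ and a constant $C$ such that*

$$\mu(I-\alpha_q)\le C\,2^{-cN/\log m}$$

*for every $q$, every $N$, and every cell $I$ of level $N$ of $?(x)$.*

*Proof.* Fix a small $\delta>0$, take $m$ large in terms of $\delta$, and put

$$M=\lceil m^{1+\delta}\rceil,\qquad B=M^{\lceil1/\delta\rceil}.$$

The implied constants in this proof are absolute. The intervals of **rank** $j$ are the intervals $[iB^{-j},(i+1)B^{-j})$ in $\mathcal E$. A fraction $r$ has **generation** $j\ge1$ if $B^j\le M^2v^2<B^{j+1}$. For such $r$ set $\rho_r=M^{-1}\min(v^{-2},B^{-j})$. Then

$$\rho_r\ge MB^{-j-1},\qquad v^2\rho_r\ge M^{-3},\qquad v^2\rho_r=M^{-1}\ \text{ if }v^2\ge B^j.\tag{12}$$

Delete an interval of rank $j+1$ if it contains a point $x$ with $|x+\alpha_q-r|<\rho_r$ for some $q$ and some $r$ of generation $j$. An interval **survives** if neither it nor any of its ancestors is deleted.

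Consider an interval $J$ of rank $j$. Each deleted child of $J$ lies within $2\rho_r$ of a point $r-\alpha_q$, and this point lies in the concentric interval of length $3|J|$. For each $q$, at most three of these fractions have $v^2<B^j$, since such fractions are more than $|J|$ apart. By Lemma 8, the others satisfy $\sum v^{-2}=O(|J|\log B)$. The proportion of children deleted is therefore $O(m\log B/M)$, which is less than $\delta$.

Define $\mu_0$ by dividing the mass of each surviving interval equally among its surviving children. An interval of rank $j$ has mass at most $((1-\delta)B)^{-j}\le B^{-(1-\delta)j}$. Consequently there is a constant $C_1$ with

$$\mu_0(I)\le C_1|I|^{1-\delta}\quad\text{for every interval }I.\tag{13}$$

Fix $q$ and write $z=x+\alpha_q$. Let $W_j(x)$ be the sum of $1/(v^2|z-r|)$ over the fractions of generation $j$ with $|z-r|\le v^{-2}$. Let $W_j^*(x)$ be the supremum of $W_j$ on the interval of rank $j+1$ containing $x$.

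On surviving intervals, $W_j^*$ is bounded independently of $j$. Indeed, each term is at most $M^3$ by (12), and for any $V$ at most five fractions with $V\le v^2<2V$ lie within $1/V$ of a given point.

By (12), each $|z-r|$ varies by a factor of at most $1+1/M$ on a surviving interval of rank $j+1$. So at every point of such an interval,

$$W_j^*(x)\le(1+1/M)\sum_{\rho_r\le|z-r|\le2v^{-2}}\frac1{v^2|z-r|},\tag{14}$$

the sum being over generation $j$. The term belonging to $r$ has integral $2v^{-2}\log(2/(v^2\rho_r))$ over the line. This logarithm equals $\log2M$ if $v^2\ge B^j$, and exceeds it by at most $2\log M$ otherwise.

We condition on a surviving interval $J'$ of rank $j-1$, which is long enough for Lemma 8 to apply to all of generation $j$. A subinterval $J''$ of rank $j+1$ has conditional probability at most $(1-\delta)^{-2}|J''|/|J'|$. The fractions occurring in (14) lie within $2M^2B^{-j}\le\delta|J'|$ of $J'+\alpha_q$. Apply Lemma 8 to this enlarged interval with $V_0=B^j/M^2$, once with $V_1=BV_0$ and once with $V_1=B^j$. We obtain

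$$\mathbf E(W_j^*\mid J')\le\Big(\frac6{\pi^2}+O(\delta)\Big)\log M\log B+O(\log^2M).$$

Since $\log M\le\delta\log B$ and $\log M=(1+O(\delta))\log m$, the right side is at most $A\log B$, where

$$A=\Big(\frac6{\pi^2}+O(\delta)\Big)\log m .$$

The variables $W_j^*-\mathbf E(W_j^*\mid J')$ with $j$ even are bounded martingale differences, and so are those with $j$ odd. By the strong law of large numbers,

$$\limsup_{j\to\infty}\frac1j\sum_{i\le j}W_i(x)\le A\log B\quad\text{for }\mu_0\text{-almost every }x .$$

In the upper bound of Lemma 5, only fractions with $v^2\le e^t$ and $|z-r|\le v^{-2}$ occur. Apart from finitely many with $M^2v^2<B$, they have generation at most $1+t/\log B$. Those finitely many contribute a bounded amount when $z$ is irrational, which holds $\mu_0$-almost surely by (13). Hence $\limsup_{t\to\infty}D_t(z)/t\le A$ almost surely. By (8),

$$|I_N(x+\alpha_q)|\le\exp\Big(-\frac N{(1+\delta)A}\Big)\quad\text{for all }q\text{ and all }N\ge N_0(x).$$

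Let $\mu$ be the normalized restriction of $\mu_0$ to a set of positive measure on which $N_0$ is bounded. By (13), every cell of level $N$ satisfies

$$\mu(I-\alpha_q)\le C\exp\Big(-\frac{(1-\delta)N}{(1+\delta)A}\Big)=C\,2^{-(\chi+O(\delta))N/\log m}.$$

For small $\delta$ this proves the lemma. ∎

We can now prove part (b). Adding vectors to a basic family leaves it basic, so we may assume that $m=\lfloor(\kappa-\varepsilon)^n\rfloor$. Choose $c$ with $\log(\kappa-\varepsilon)<c<\chi$. For each $p$, apply Lemma 9 to $a_{p0},\ldots,a_{p,m-1}$, and let $\mu$ be the product of the $n$ resulting measures.

The image of $\mu$ under any $\Psi_q$ gives mass $O(2^{-dN})$ to each dyadic cube of side $2^{-N}$, where $d=nc/\log m>1$. Summation over dyadic distances gives (11), and Lemma 7 completes the proof. ∎

## PROOF OF THEOREM 3

For $0<\beta,\beta'<1$, write $\beta\to\beta'$ if there is a constant $C$ such that

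$$\int_0^1[\psi^{-1}(y+h)-\psi^{-1}(y)]^\beta dy\le Ch^{\beta'}\quad\text{for }0<h\le1 .$$

When $2^{-N-1}<h\le2^{-N}$, the interval $[y,y+h]$ lies in two adjacent dyadic intervals of length $2^{-N}$. The integral is then at most $2^{1-N}Z_N(\beta)$. Thus

$$Z_N(\beta)=O(2^{\tau N})\quad\text{implies}\quad\beta\to1-\tau.\tag{15}$$

By Hölder's inequality, $\log Z_N(\beta)$ is convex in $\beta$. Also $Z_N(0)=2^N$ and $Z_N(1)=1$. Strong singularity and (15) therefore give

$$\beta\to(2-\theta)\beta\quad\text{for }\beta\le\tfrac12,\qquad\beta\to1-\theta(1-\beta)\quad\text{for }\beta\ge\tfrac12 .$$

So there is a chain

$$\tfrac14=\beta_0\to\beta_1\to\cdots\to\beta_L>1-\frac1{7n}\tag{16}$$

with $L=O(\log n)$, and any such chain can be prolonged.

For $?(x)$, Lemma 4 gives $Z_N(1-\varepsilon)=O(2^{\tau N})$ with $\tau<\varepsilon$ when $\varepsilon$ is small. Convexity between 0 and $1-\varepsilon$ shows that $?(x)$ is strongly singular. After a bounded number of steps, Lemma 4 and (15) allow $u_i=-\log(1-\beta_i)$ to obey

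$$u_{i+1}=u_i+\log(u_i/c)\ge u_i+1 .$$

Put $U=\log7n$. Then $u_i$ passes $U/\log^2U$ within $O(U/\log^2U)$ steps, and each later step adds at least $(1-o(1))\log U$. Hence (16) holds with $L=(1+o(1))\log n/\log\log n$.

The function $\psi_L$ is admissible. Each of its cells of level $N$ is obtained from a dyadic interval by applying the maps $y\mapsto\psi^{-1}(y-b_i)$ for $i=L,\ldots,1$. Let $h_L=2^{-N},h_{L-1},\ldots,h_0$ be the successive lengths. Given $b_L,\ldots,b_{i+1}$, subtracting $b_i$ puts the interval of length $h_i$ in a uniformly random position modulo 1. By (16),

$$\mathbf E\,h_{i-1}^{\beta_{i-1}}\le C\,\mathbf E\,h_i^{\beta_i}.$$

Iterating and summing over the $2^N$ cells, we find that the sum $Z_N(1/4)$ formed with $\psi_L$ has expectation $O(2^{(1-\beta_L)N})$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely $O(2^{\tau N})$ with $\tau=1/(7n)$.

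Apply Lemma 3(b) to $\psi_L$ with $\beta=1/4$ and $s=8\tau$. Here $\sigma=3\tau$, so $2\sigma<s$ and $2n\sigma=6/7<1$. This gives (4) almost surely for each $n$, and hence for all $n$ at once.

Finally, suppose that $\psi^{-1}$ is Hölder continuous with exponent $0<\alpha<1$. Then $|\psi_L(x)-\psi_L(x')|\ge c_L|x-x'|^{\alpha^{-L}}$ for $|x-x'|\le1$, with some $c_L>0$. If $\alpha^{-L}<n$, Lebesgue measure on $\mathcal E^n$ satisfies (11) for $\psi_L$. By Lemma 7, any fixed finite family of translations then fails to be basic for almost every $\lambda$. Therefore $L\ge\log n/\log(1/\alpha)$ is necessary. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$, $\mathcal E$ | real line, interval $[0,1]$ |
| $?(x)$ | Minkowski's question mark function |
| $\chi$, $\kappa$ | $\pi^2/(6\log2)$ and $e^\chi$ |
| $\psi_L$ | composition of $L$ translates of $\psi$ |
| $I_N(x)$ | cell of level $N$ containing $x$ |
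| $Z_N(\beta)$ | sum of the $\beta$th powers of the lengths of the cells of level $N$ in one period |
| $\Omega_N$ | union of the unambiguous boxes of level $N$ |
| $D_t(z)$ | number of cells of $?(x)$ that contain $z$ and have length at least $e^{-t}$ |
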